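\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\setlist[itemize]{itemsep=0pt,parsep=2pt,topsep=2pt,leftmargin=0.8cm}
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\TT{\mathbb{T}}
\def\I{\mathcal{I}}\def\S{\mathcal{S}}\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}\def\D{\mathcal{D}}\def\M{\mathcal{M}}
\def\ind{\mathbf{1}}\def\lo{\lambda^{\circ}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Solution selection by RVI Q-learning in average-reward\\ semi-Markov decision processes via oblique reflection}
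\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1cm}

\noindent{\bf Abstract:}
In a weakly communicating semi-Markov decision process (SMDP), RVI Q-learning approaches a set of solutions to the average-reward optimality equation. This paper determines how the algorithm moves within that set and which solution it chooses. We show that the iterates follow an oblique Skorokhod problem in a polyhedron with one coordinate for each optimal recurrent class. When no class has tied actions, the small-stepsize limit on the clock $\sum\alpha_n^2$ is a reflected diffusion with explicit coefficients. For square-summable stepsizes, this identifies the asymptotic law of the algorithm's random limit. For larger diminishing stepsizes, the iterates accumulate at every point of the set and converge in law to the invariant distribution of the diffusion. Tied actions make each class rise at its own rate on the faster clock $\sum\alpha_n^{3/2}$. If one class is fastest, then stepsizes of order $n^{-\beta}$, $0<\beta\le2/3$, yield almost sure convergence to a single deterministic solution, which we identify. The results allow estimated holding times and asynchronous updates along one trajectory.

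\section{Introduction}

RVI Q-learning is a basic model-free method for average-reward Markov and semi-Markov decision processes (MDPs/SMDPs). It is a stochastic approximation (SA) version of relative value iteration, and its aim is to solve the average-reward optimality equation (AOE). Abounadi, Bertsekas, and Borkar \cite{ABB01} introduced it for unichain MDPs, and Wan, Naik, and Sutton \cite{WNS21} carried it to the SMDPs of hierarchical control. In those settings the algorithm has exactly one equilibrium.

In a weakly communicating problem, the equilibria form a compact set $\Q_f$ that can have any dimension \cite{ScF78,WYS24}. The work closest to ours is that of Yu, Wan, and Sutton \cite{YWS}. They proved almost sure (a.s.) convergence to $\Q_f$ for a broad family of reward-rate estimators $f$. Using shadowing results from \cite{YWSa}, they also proved convergence to a single point for the stepsizes $1/(An)$ and $1/(An\ln n)$ with $A$ large. That point depends on the sample path, and their analysis does not locate it.

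Other recent work also leaves the location open. Bravo and Cominetti \cite{BrC24} showed that synchronous stochastic iterations of nonexpansive maps with bounded noise variance converge to some fixed point for stepsizes $n^{-\beta}$, $2/3<\beta\le1$. Kar et al.\ \cite{KCSB26} obtained rates for the Bellman residual of synchronous RVI Q-learning, a quantity that vanishes on all of $\Q_f$. The steady-state theory of \cite{ZHCX24,ZhX26} shows that tied actions create a bias of order $\sqrt\alpha$ in constant-stepsize Q-learning, but it concerns the unique fixed point of a contraction.

The location matters because different solutions have different greedy policies. These policies share the optimal reward rate but can differ in transient performance, which is a concern of current algorithm design \cite{YuH26}. The usual ordinary differential equation (ODE) method cannot describe motion within $\Q_f$, since the mean field vanishes there.

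We find that this motion has a simple mechanism. Each optimal recurrent class carries one free constant, its \emph{level}. A level moves as though its class were learned in isolation, until it falls so low that leaving the class becomes greedy. The maximization in the update then pushes that level up. Thus the levels solve a Skorokhod reflection problem, and their behavior can be read off from that of the isolated classes.

The main contributions of this paper are the following:
\begin{itemize}
\item[(i)] We construct this Skorokhod problem for every weakly communicating SMDP and show that RVI Q-learning solves it approximately, path by path (Prop.~\ref{prp-sk} and Lem.~\ref{lem-red}).
\item[(ii)] In the absence of ties, we prove convergence to an explicit reflected diffusion on $\Q_f$ (Thm.~\ref{thm-diff}). This gives the small-stepsize law of the sample-path-dependent limit, and the long-run behavior under slowly decreasing and constant stepsizes (Thm.~\ref{thm-long}).
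\item[(iii)] In the presence of ties, we show that the class with the largest maximization bias, if unique, dictates the outcome for stepsize exponents $\beta\le2/3$. The limit then depends on neither the sample path nor the initial condition (Thm.~\ref{thm-sel}).
\end{itemize}

Our approach has several sources. Slow motion along a smooth manifold of equilibria was analyzed by Katzenberger \cite{Kat91}, whose theorem was applied to stochastic gradient descent in \cite{LWA22}. That theory does not cover our nonsmooth field or the boundary of $\Q_f$. Reflection along coordinate directions comes from queueing networks \cite{HaR81,ChM91}, and domains like ours occur in optimal switching \cite{BCR22}. The plan of first confining a process to a set of equilibria, and then applying an oscillation bound for a perturbed Skorokhod problem, is that of Bramson and Williams \cite{Bra98,Wil98}. Our comparison argument uses the strict-supersolution device from the theory of viscosity solutions (cf.\ \cite{IsK91}), and we treat Markovian noise with the Poisson equation as in \cite{BMP90}.

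Section~\ref{sec-2} describes the algorithm and the results from \cite{YWS} that we use. Section~\ref{sec-3} constructs the reflection problem and states the main theorems, which are proved in Sec.~\ref{sec-4}. Section~\ref{sec-5} discusses what remains open.

\smallskip
\noindent{\bf Notation:} We write $\|\cdot\|$ for the maximum norm, $\spn(x)=\max_ix_i-\min_ix_i$ for the span, and $\Rightarrow$ for convergence in law. Inequalities, products, and quotients of vectors are componentwise, and so is the addition of a scalar to a vector. A map is \emph{topical} if it preserves order and commutes with the addition of scalars; such a map is nonexpansive. The letter $C$ denotes constants that may change from line to line.

\section{RVI Q-Learning: Assumptions \& Key Results from \cite{YWS}}\label{sec-2}

\subsection{Setup and Key Results}

Let $\S$ be a finite state space and $\I$ the finite set of admissible state-action pairs. We write $s_i$ for the state of a pair $i$. Using $i$ produces a next state $S^i$, a holding time $\tau^i\ge0$, and a reward $R^i$. Put $r_i=\E R^i$, $t_i=\E\tau^i$, $\bar t=(t_i)_{i\in\I}$, $P_iv=\E v(S^i)$, and $Vq(s)=\max_aq(s,a)$.

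\begin{assumption}[Conditions on the model and on $f$]\label{cond-model}\hfill
\begin{itemize}
\item[\rm(i)] The SMDP is weakly communicating: it has one closed communicating class, and all other states are transient under every policy. For each $i$, $t_i>0$, and $\tau^i$ and $R^i$ have moments of all orders.
\item[\rm(ii)] The function $f:\R^\I\to\R$ is Lipschitz, and $c\mapsto f(q+c)$ is an increasing bijection of $\R$ for each $q$. The limit $f_\infty=\lim_{c\to\infty}f(c\,\cdot)/c$ exists and has the same bijection property at $q=0$.
\end{itemize}
\end{assumption}

Part (ii) is \cite[Assum.~3.3]{YWS}. Under (i), the optimal reward rate is a constant $r^*$, and the AOE reads
\[
q(i)=r_i-t_ir^*+P_iVq,\qquad i\in\I.
\]
Let $\Q$ be its solution set, let $\Q_f=\{q\in\Q: f(q)=r^*\}$, and let $d(q)$ be the distance from $q$ to $\Q_f$. Define $h(q)(i)=(r_i+P_iVq-q(i))/t_i-f(q)$.

\begin{theorem}[{from \cite[Lems.~3.2, 4.1 and Props.~3.1, 4.1, 4.2]{YWS}}]\label{thm-yws}
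Under Assum.~\ref{cond-model}:
\begin{itemize}
\item[\rm(i)] The set $\Q_f$ is nonempty and compact. The unique scalar $c_q$ with $f(q+c_q)=r^*$ is continuous in $q\in\R^\I$.
\item[\rm(ii)] The set $\Q_f$ is globally asymptotically stable for $\dot q=h(q)$. As $c\to\infty$, $h(c\,\cdot)/c$ converges locally uniformly to a field for which the origin is globally asymptotically stable.
\end{itemize}
\end{theorem}

At iteration $n$, the algorithm updates a set $Y_n\subset\I$ of pairs. Let $\nu(n,i)$ count the earlier updates of $i$, and put
\[
\lambda_n(i)=\frac{n+1}{\nu(n,i)+1}\,\ind\{i\in Y_n\}.
\]
Fix $\varsigma>0$ and $0<\eta<\min_it_i$. Given $Q_0$ and $T_0$, the value and holding-time estimates evolve by
\begin{align}
Q_{n+1}(i)&=Q_n(i)+\alpha_n\lambda_n(i)\Big(\frac{R^i_{n+1}+VQ_n(S^i_{n+1})-Q_n(i)}{T_n(i)\vee\eta}-f(Q_n)\Big),\label{eq-Q}\\
T_{n+1}(i)&=T_n(i)+\varsigma\alpha_n\lambda_n(i)\big(\tau^i_{n+1}-T_n(i)\big).\label{eq-T}
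\end{align}
Write $\D_n=(S^i_n,\tau^i_n,R^i_n)_{i\in\I}$, including the unused data, and $\F_n=\sigma(Y_j,\D_j;\,j\le n)$.

\begin{assumption}[Sampling conditions]\label{cond-samp}
The array $\D_{n+1}$ is independent of $\F_n$, and its entries are independent with the laws given by the model. Given $\F_n$ and $\D_{n+1}$, the set $Y_{n+1}$ is drawn from a fixed kernel that depends only on $(Y_n,\D_{n+1})$. The finite Markov chain $\{Y_n\}$ is irreducible, and for each $i$ the stationary probability $p_i$ of $\{i\in Y_n\}$ is positive.
\end{assumption}

\begin{assumption}[Stepsize conditions]\label{cond-step}
The stepsizes $\alpha_n>0$ are deterministic and nonincreasing, $\sum_n\alpha_n=\infty$, and there is a constant $C_\alpha$ with
$\sum_{j=l}^n\alpha_j(j+1)^{-1/2}\le C_\alpha\big(1+\sum_{j=l}^n\alpha_j^2\big)$ for all $l\le n$.
\end{assumption}

Assumptions~\ref{cond-model}--\ref{cond-step} are in force throughout. A \emph{sequence of runs} means a sequence of stepsize choices with a common $C_\alpha$, applied to the same $(Q_0,T_0)$ and the same data. We suppress the index of the run.

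\subsection{Remarks on the Required Conditions}

Assumption~\ref{cond-samp} covers a single trajectory under a stationary behavior policy that visits every pair infinitely often. It also covers cyclic sweeps. We call the sampling \emph{independent} if the kernel is constant; synchronous updating is a special case.

The weights $\lambda_n$ balance the updates without any knowledge of the $p_i$. For $\alpha_n=1/(A(n+1))$ and $i\in Y_n$, we have $\alpha_n\lambda_n(i)=\alpha_{\nu(n,i)}$. In that case \eqref{eq-Q}--\eqref{eq-T} is, up to an index shift, the algorithm of \cite{YWS} with class-1 stepsizes and a known lower bound $\eta$. The view of local clocks as importance weights appears in \cite{ChN25}.

The inequality in Assum.~\ref{cond-step} serves only to control the error in the empirical frequencies. It holds for $\alpha_n=a(n+1)^{-\beta}$, $0<\beta\le1$. It holds with $C_\alpha=1$ for every constant stepsize, and uniformly in $N$ for $\alpha_n=\sqrt{tN}/(n+N)$, where $t>0$ is fixed.

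\section{Solution Selection in Weakly Communicating SMDPs}\label{sec-3}

We first parametrize $\Q$ by the levels of the optimal recurrent classes (Sec.~\ref{sec-31}) and define reflection in these coordinates (Sec.~\ref{sec-32}). We then state the results without ties (Sec.~\ref{sec-33}) and with ties (Sec.~\ref{sec-34}).

\subsection{Coordinates on the Solution Set}\label{sec-31}

The structure of $\Q$ is due to Schweitzer and Federgruen \cite{ScF78}; see also \cite{AkG03}. We derive it in the form we need. For $v\in\R^\S$, put $\Delta_v(i)=v(s_i)-r_i+t_ir^*-P_iv$. Consider the linear program
\[
\text{maximize }\ \textstyle\sum_i\mu(i)(r_i-t_ir^*)\quad\text{subject to }\ \mu\ge0,\ \ \sum_a\mu(s,a)=\sum_i\mu(i)\Pr(S^i=s)\ \ (s\in\S).
\]
Its dual asks for a $v$ with $\Delta_v\ge0$, and $v=Vq$ qualifies whenever $q\in\Q$. So the optimal value is $0$. By strict complementarity \cite{GoT56}, there are an optimal $\mu^*$ and a dual feasible $\hat v$ such that, for each $i$, exactly one of $\mu^*(i)$ and $\hat\Delta(i):=\Delta_{\hat v}(i)$ is positive.

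We call the pairs with $\mu^*(i)>0$ \emph{critical}, and likewise their states. These are the pairs used in recurrent classes of reward rate $r^*$, and a greedy policy shows that they exist. Choosing actions in proportion to $\mu^*$ gives a Markov chain on the critical states with a positive invariant measure. Hence these states split into closed irreducible \emph{classes} $\S_1,\dots,\S_m$. Let $\I_k$ be the set of critical pairs at states of $\S_k$. Class $k$ has a \emph{tie} if one of its states has two critical actions.

For $y\in\R^m$, define $v_y\in\R^\S$ by
\[
v_y=y_k\ \text{ on }\S_k,\qquad v_y(s)=\max_a\big(P_{sa}v_y-\hat\Delta(s,a)\big)\ \text{ for noncritical }s.
\]
This is a stochastic shortest path problem with positive running costs, and weak communication makes its terminal set reachable from every state. By \cite{BeT91}, the equation has a unique solution, which is the maximal expected payoff over stationary policies that terminate a.s. Put
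\[
q_y(i)=\hat v(s_i)+P_iv_y-\hat\Delta(i),\qquad
G_k(y)=\max\big\{P_iv_y-\hat\Delta(i): s_i\in\S_k,\ i\notin\I_k\big\},
\]
and
\[
K=\{y\in\R^m: G(y)\le y\}.
\]
Thus $G_k(y)$ is the best level that class $k$ can obtain from a noncritical action.

\begin{lemma}\label{lem-geom}
The map $y\mapsto q_y$ is a topical bijection from $K$ onto $\Q$, and $q_y(i)=\hat v(s_i)+y_k$ for $i\in\I_k$. Moreover, $D:=\sup_{y\in K}\spn(y)<\infty$. If $m\ge2$, then $G$ is finite, convex, piecewise affine, and topical, and $G(0)\le-\delta_0$ for some $\delta_0>0$.
\end{lemma}

\begin{proof}
By the payoff representation, $y\mapsto v_y$ is convex, piecewise affine, and topical, and $v_0\le0$. If $m\ge2$, every class has a noncritical action because the classes communicate. The claims on $G$ follow, with $\delta_0$ the least positive value of $\hat\Delta$.

The formula for $q_y$ on $\I_k$ holds because critical actions keep the state in $\S_k$. Hence $Vq_y=\hat v+v_y$ exactly when $y\in K$, and in that case $q_y\in\Q$. Conversely, let $q\in\Q$ and $v=Vq$. By complementary slackness, $\Delta_v=0$ on critical pairs. So $v-\hat v$ is harmonic for the irreducible chain on $\S_k$, and equals a constant $y_k$ there. Uniqueness gives $v-\hat v=v_y$, whence $q=q_y$ and $y\in K$. Finally, $D<\infty$ because $\Q_f$ is compact.
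\end{proof}

If $m=1$, then $\Q_f$ is a single point. \emph{We assume $m\ge2$ from now on.} Define $\Phi(y)=q_y+c_{q_y}$ for $y\in\R^m$. This map is continuous and unchanged by adding scalars to $y$. It identifies $K$ modulo scalars, a polytope of dimension $m-1$, with $\Q_f$. Fix a pair $i_k\in\I_k$ for each class, and put $y_k(q)=q(i_k)-\hat v(s_{i_k})$. Since $\Phi(y(q))=q$ on the compact set $\Q_f$,
\begin{equation}\label{eq-inv}
q-\Phi(y(q))\to0\quad\text{as }d(q)\to0.
\end{equation}

\subsection{The Reflection Problem}\label{sec-32}

Given a driving path $w$, we seek a path $y$ in $K$ such that each $y_k-w_k$ is nondecreasing and increases only when $y_k=G_k(y)$. We also need an approximate form of this requirement.

\begin{definition}\label{def-sol}
Let $\TT$ be a finite set or a compact interval with minimum $0$, and let $y,w:\TT\to\R^m$ be continuous. For $\delta\ge0$, we call $(y,w)$ a \emph{$\delta$-solution} if, for all $k$ and all $t\le t'$ in $\TT$:
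\begin{itemize}
\item[(a)] $G(y(t))\le y(t)+\delta$;
\item[(b)] $y_k(t')-y_k(t)\ge w_k(t')-w_k(t)-\delta$;
\item[(c)] $y_k(t')-y_k(t)\le w_k(t')-w_k(t)+\delta$, provided $y_k>G_k(y)+\delta$ throughout $\TT\cap(t,t']$.
\end{itemize}
\end{definition}

\begin{prop}\label{prp-sk}
Fix a horizon $\bar\rho$, and consider continuous paths $w$ on $[0,\bar\rho]$ with $w(0)\in K$.
\begin{itemize}
\item[\rm(i)] There is a unique path $\Gamma(w)$ starting at $w(0)$ such that $(\Gamma(w),w)$ is a $0$-solution. The map $\Gamma$ is continuous in the uniform norm.
\item[\rm(ii)] If $z$ is a continuous path in $K$ with $z(0)\ge w(0)$ and $z-w$ nondecreasing, then $\Gamma(w)\le z$.
\item[\rm(iii)] For each compact set $\mathcal W$ of such paths and each $\epsilon>0$, there is a $\delta>0$ with the following property. If $w\in\mathcal W$, $(y,w)$ is a $\delta$-solution on a $\delta$-dense set $\TT\subset[0,\bar\rho]$, and $\|y(0)-w(0)\|\le\delta$, then $\|y-\Gamma(w)\|\le\epsilon$ on $\TT$.
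\end{itemize}
\end{prop}

\begin{proof}
\emph{Comparison.} Let $(y,w)$ be a $\delta$-solution. Let $z$ be continuous, with $z(0)\ge y(0)$, $z-w$ nondecreasing, and $G_k(z)<z_k-2\delta$ on $\TT$ for all $k$. We claim that $y\le z+\delta$.

Suppose instead that the maximum $M$ of $y_k(t')-z_k(t')$ exceeds $\delta$, and fix a maximizer $(k,t')$. By (c) applied from time $0$, there is a $t\le t'$ with $y_k(t)\le G_k(y(t))+\delta$. Take the last such $t$. Using (c) and $y(t)\le z(t)+M$, we reach the contradiction
\[
M\le y_k(t)-z_k(t)+\delta\le G_k(z(t))+M+2\delta-z_k(t)<M.
\]

\emph{Uniqueness and (ii).} Let $(y,w)$ be a $0$-solution with $y(0)=w(0)$, and let $z$ be as in (ii). Suppose $y(t)\le z(t)$, and put $c=\max_ky_k(t)$. Consider an interval starting at $t$ on which $\|w-w(t)\|<\delta_0/2$. For $0<\vartheta<1$, convexity and $G(0)\le-\delta_0$ show that the comparison applies there to $(1-\vartheta)z+\vartheta(c+w-w(t))$. Letting $\vartheta\downarrow0$ gives $y\le z$ on the interval. Finitely many such intervals cover $[0,\bar\rho]$, so (ii) holds for $y$. Uniqueness follows by taking $z$ to be a second solution.

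\emph{Oscillation bound.} Let $(y,w)$ be a $\delta$-solution, and let $\omega$ be the maximum of $\|w-w(t)\|$ on $\TT\cap[t,t']$. Suppose $2\omega+3\delta<\delta_0$. By (a) and convexity, $y(t)/2\in K$, so $\spn(y(t))\le2D$. If $(2\omega+3\delta)/\delta_0<\vartheta\le1$, the path $z=(1-\vartheta)y(t)+\vartheta c+w-w(t)$ satisfies
\[
G(z)\le z+2\omega+\delta-\vartheta\delta_0<z-2\delta.
\]
The comparison gives $y(t')-y(t)\le2D\vartheta+\omega+\delta$. Together with (b),
\begin{equation}\label{eq-osc}
\|y(t')-y(t)\|\le C(\omega+\delta).
\end{equation}

\emph{Stability.} Take a sequence of $\delta$-solutions with $\delta\to0$, whose time sets become dense, whose driving paths converge uniformly to $w$, and whose initial points converge to $w(0)$. By \eqref{eq-osc} and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence with a continuous uniform limit. Conditions (a)--(c) pass to the limit. For (c), one first works on $[t'',t']$ and then lets $t''\downarrow t$. By uniqueness, the whole sequence converges to $\Gamma(w)$. This proves the continuity of $\Gamma$ and, by contradiction, (iii).

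\emph{Existence.} The set $K$ is closed, contains the constant vectors, and is stable under componentwise minima. So above any vector $x$ there is a least $y\in K$. For each $k$, either $y_k=x_k$ or $y_k=G_k(y)$, since otherwise $y_k$ could be lowered. On a grid, apply this operation after each increment of $w$. This produces a $0$-solution on the grid, and the preceding paragraph applies as the mesh tends to zero.
\end{proof}

By uniqueness, $\Gamma$ extends to paths on $[0,\infty)$, is nonanticipative, and can be restarted at any time. It also commutes with the addition of a continuous scalar function.

\subsection{Convergence Results without Ties}\label{sec-33}

For $q\in\R^\I$, put $\xi^q(i)=R^i+Vq(S^i)-q(i)-r^*t_i$. If $i$ is critical and $q\in\Q$, this centered variable does not depend on $q$. It then equals
\[
\xi(i):=R^i+\hat v(S^i)-\hat v(s_i)-r^*t_i,\qquad\text{and we put}\quad\psi(i):=\xi(i)-r^*(\tau^i-t_i).
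\]
A subscript $n$ on these variables indicates that $\D_n$ is used. Let $\lo_n(i)=\ind\{i\in Y_n\}/p_i$, and let $\phi_i$ solve the Poisson equation $\phi_i(Y_n)-\E[\phi_i(Y_{n+1})\mid\F_n]=\lo_n(i)-1$.

Suppose class $k$ has no tie. Then $A_{ji}=\big(\Pr(S^j=s_i)-\ind\{i=j\}\big)/t_j$, $i,j\in\I_k$, is an irreducible generator. Let $\mu$ be its invariant probability vector, and put $\omega_j=\varsigma\,[(\varsigma I-A)^{-1}]_{jj}$. With the convention $A_{ji}=0$ for $i\notin\I_k$, define
\begin{align}
\sigma_k^2&=\sum_{j\in\I_k}\frac{\mu_j^2\Var\psi(j)}{p_jt_j^2},\label{eq-sig}\\
b^0_k&=\sum_{j\in\I_k}\frac{\varsigma\mu_j}{p_jt_j^2}\Big(\frac{\omega_jr^*}2\Var\tau^j+(1-\omega_j)\Cov(\xi(j),\tau^j)\Big),\label{eq-b0}\\
b_k(q)&=b^0_k+\sum_{j\in\I_k}\sum_{i\in\I}\frac{\mu_j}{t_i}\big(A_{ji}-\partial_if(q)\big)\,\E\big[\phi_j(Y_1)\lo_0(i)\xi^q_1(i)\big],\label{eq-b}
\end{align}
where $Y_0$ is stationary in the last expectation. Under independent sampling, we set $b=b^0$. The term $b^0$ is caused by estimating the holding times and vanishes for MDPs. The other term is caused by the influence of a transition on the choice of later updates.

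\begin{assumption}[Conditions for the diffusion limit]\label{cond-diff}
No class has a tie, and $\sigma_k>0$ for all $k$. Either the sampling is independent, or $f$ is continuously differentiable near $\Q_f$.
\end{assumption}

Let $\sigma=\mathrm{diag}(\sigma_k)$ and let $B$ be a standard Brownian motion in $\R^m$. For $Z(0)\in\Q_f$, define the \emph{reflected diffusion} $Z$ on $\Q_f$ by
\begin{equation}\label{eq-Z}
Z=\Phi(\Gamma(w)),\qquad w(t)=y(Z(0))+\sigma B(t)+\int_0^tb(Z(t'))\,dt'.
\end{equation}
The drift is a bounded nonanticipative functional of $w$. By Girsanov's theorem, \eqref{eq-Z} has a weak solution that is unique in law, and $Z$ is a Markov process.

The algorithm reaches $\Q_f$ by following the ODE
\begin{equation}\label{eq-ode}
\dot q(i)=\frac{r_i+P_iVq-q(i)}{T(i)\vee\eta}-f(q),\qquad\dot T=\varsigma(\bar t-T).
\end{equation}
Its solution from $(Q_0,T_0)$ converges to a point $(q_{\rm ode},\bar t)$ with $q_{\rm ode}\in\Q_f$ (Lem.~\ref{lem-loc}). The first theorem describes what happens afterwards.

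\begin{theorem}\label{thm-diff}
Let Assum.~\ref{cond-diff} hold. Consider a sequence of runs with $\sum_n\alpha_n^2=\infty$ and $\alpha_0\to0$. Put $\bar Q(t)=Q_n$ for $\sum_{j<n}\alpha_j^2\le t<\sum_{j\le n}\alpha_j^2$. Then, for every $t_0>0$, $\bar Q\Rightarrow Z$ in the Skorokhod space over $[t_0,\infty)$, where $Z(0)=q_{\rm ode}$.
\end{theorem}

\begin{theorem}\label{thm-long}
Let Assum.~\ref{cond-diff} hold. Then $Z$ has a unique invariant law $\pi_*$. Both $\pi_*$ and the law of $Z(t)$, $t>0$, have support $\Q_f$. Moreover:
\begin{itemize}
\item[\rm(i)] If $\sum_n\alpha_n^2<\infty$, then $Q_n$ converges a.s.\ to a point $Q_\infty\in\Q_f$. For a sequence of such runs with $\alpha_0\to0$ and $\sum_n\alpha_n^2\to t\in(0,\infty)$, we have $Q_\infty\Rightarrow Z(t)$, where $Z(0)=q_{\rm ode}$.
\item[\rm(ii)] If $\sum_n\alpha_n^2=\infty$ and $\sum_n\alpha_n^p<\infty$ for some $p$, then a.s.\ the set of limit points of $\{Q_n\}$ is all of $\Q_f$. Also, $Q_n\Rightarrow\pi_*$ as $n\to\infty$.
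\item[\rm(iii)] For a constant stepsize $\alpha$, we have $Q_n\Rightarrow\pi_*$ as $\alpha\to0$ and $n\alpha^2\to\infty$, provided $n\le\alpha^{-p}$ for some fixed $p$.
\end{itemize}
\end{theorem}

Thus $\sum_n\alpha_n^2$ is the length of time for which the algorithm diffuses through the solution set.

\subsection{Convergence Results with Ties}\label{sec-34}

We now drop Assum.~\ref{cond-diff}. For a vector $u$ indexed by critical pairs, let $V^*u(s)$ be the maximum of $u(s,a)$ over critical actions. Put $H(u)(i)=(P_iV^*u-u(i))/t_i$. The map $H$ acts separately on each class. On $\I_k$, consider
\begin{equation}\label{eq-U}
dU=\big(H(U)-r^*\Theta/\bar t\,\big)\,dt+dB'/\bar t,\qquad d\Theta=-\varsigma\Theta\,dt+\varsigma\,dB'',\qquad U_0=\Theta_0=0.
\end{equation}
Here the $(B'(i),B''(i))$ are independent planar Brownian motions, whose covariance matrices are those of $(\xi(i),\tau^i)/\sqrt{p_i}$.

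\begin{lemma}\label{lem-c}
There is a constant $c_k\ge0$ such that, for all $t\ge0$,
\[
c_kt-C\le\E\min_{i\in\I_k}U_t(i)\le\E\max_{i\in\I_k}U_t(i)\le c_kt+C.
\]
If class $k$ has no tie, then $c_k=0$. If two of its pairs $i,i'$ share a state and $\Var\xi(i)>0$, then $c_k>0$.
\end{lemma}

The lemma is proved in Sec.~\ref{sec-45}. The constant $c_k$ measures the maximization bias of class $k$. Let $\M$ be the set of classes with the largest $c_k$, and define
\[
\Q_f^\M=\big\{q\in\Q_f:\ q\le q'\text{ for every }q'\in\Q\text{ with }q'\ge q\text{ on }\textstyle\bigcup_{k\in\M}\I_k\big\}.
\]
These are the solutions that are as low as their values on the fastest classes permit.

\begin{theorem}\label{thm-sel}
Let $\alpha_n=a(n+1)^{-\beta}$ with $a>0$ and $0<\beta\le2/3$. Then a.s.\ the distance from $Q_n$ to $\Q_f^\M$ tends to zero. If $\M$ consists of one class $k$, then $\Q_f^\M$ is a single point $q^{(k)}$, and $Q_n\to q^{(k)}$ a.s.\ from every initial condition.
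\end{theorem}

The range $1/2<\beta\le2/3$ consists of ordinary Robbins--Monro stepsizes. The next example shows the effect of our results on the learned policy.

\begin{example}
Take synchronous updates and three states $0,1,2$, with all mean holding times equal to $1$. At states $1$ and $2$, one can stay, with mean reward $r$, or move to the other state, with reward $r-1$. The rewards for staying have positive variance and are independent of the holding times. From state $0$, one can go to state $2$ with reward $r$, or to state $1$ with reward $r+\varrho$, where $0<\varrho<1$.

Here $r^*=r$, the classes are $\{1\}$ and $\{2\}$, and we may take $\hat v(1)=\hat v(2)=0$. The set $\Q_f$ is parametrized by $x=y_1-y_2\in[-1,1]$. The greedy policy gives up the bonus $\varrho$ when $x<-\varrho$. Under \eqref{eq-Z}, $x$ is a reflected Brownian motion with drift. So the density of $\pi_*$ is proportional to
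\[
\exp\Big(\frac{\varsigma r\,(\Var\tau^{(1)}-\Var\tau^{(2)})}{\sigma_1^2+\sigma_2^2}\,x\Big),
\]
where $\tau^{(k)}$ is the holding time for staying at $k$. When $r>0$, the algorithm therefore favors the class with the more variable holding time.

Now let all holding times equal $1$, so that $\pi_*$ is uniform. With $\beta=1/2$, the greedy policy changes infinitely often, and it gives up the bonus with limiting probability $(1-\varrho)/2$.

Finally, add a second copy of the action ``stay'' at state $2$. This leaves the control problem unchanged. In \eqref{eq-U}, the difference of the two coordinates is an Ornstein--Uhlenbeck process with stationary variance $\sigma_2^2$. Their average has drift equal to half the absolute difference, so $c_2=\sigma_2/\sqrt{2\pi}>c_1=0$. For every $\beta\in(0,2/3]$, we now have $x\to-1$ a.s., and the greedy policy eventually always gives up the bonus.\qed
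\end{example}

\section{Convergence Proofs}\label{sec-4}

Throughout, $e_n=f(Q_n)-r^*$, $\theta_n=T_n-\bar t$, and $\varepsilon_n=\max_i\big|\frac{n+1}{\nu(n,i)+1}-\frac1{p_i}\big|$.

We will repeatedly use one identity. Let $\gamma(Y_n)$ have stationary mean zero, and let $\hat\gamma$ solve the corresponding Poisson equation. Write $\hat\gamma_n=\hat\gamma(Y_n)$. For any sequences $a_n$ and $g_n$,
\begin{align}
a_ng_n\gamma(Y_n)={}&a_ng_n\big(\hat\gamma_{n+1}-\E[\hat\gamma_{n+1}\mid\F_n]\big)+\big(a_ng_n\hat\gamma_n-a_{n+1}g_{n+1}\hat\gamma_{n+1}\big)\notag\\
&+(a_{n+1}-a_n)g_{n+1}\hat\gamma_{n+1}+a_n(g_{n+1}-g_n)\hat\gamma_{n+1}.\label{eq-poi}
\end{align}
With $a_n=g_n=1$, it shows that $\nu(n,i)-np_i$ is a martingale with bounded increments, up to a bounded term. By Azuma's inequality,
\begin{equation}\label{eq-eps}
\varepsilon_n=O(n^{-1/2}\ln n)\ \text{ a.s.},\qquad\E[\varepsilon_n\wedge1]\le C(n+1)^{-1/2}.
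\end{equation}

\subsection{Relating RVI Q-Learning to the Reflection Problem}

Fix a starting index $n_0$, and put $x_n(i)=Q_n(i)-\hat v(s_i)+\sum_{j=n_0}^{n-1}\alpha_je_j$. For critical $i$, define
\begin{equation}\label{eq-F}
F_n(u)(i)=u(i)+\alpha_n\lambda_n(i)\Big(\frac{\xi_{n+1}(i)+r^*t_i+V^*u(S^i_{n+1})-u(i)}{T_n(i)\vee\eta}-r^*\Big)-\alpha_n(\lambda_n(i)-1)e_n.
\end{equation}
The critical coordinates of $x_n$ obey this recursion with $V$ in place of $V^*$. The map $F_n$ acts separately on each class, and is topical on it when $\alpha_n\lambda_n\le\eta$. The \emph{free process} started at $n_0$ is defined by $u_{n_0}=0$ and $u_{n+1}=F_n(u_n)$. It uses the actual sequences $T_n$ and $e_n$ as inputs.

\begin{lemma}\label{lem-red}
Let $w(n)\in\R^m$ and $y_k(n)=x_n(i_k)$. Suppose that, for $n_0\le n\le n_1$, we have $\alpha_n\lambda_n\le\eta$, $d(Q_n)\le\delta$, $\|x_{n+1}-x_n\|\le\delta$, and
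\[
|u_n(i)-w_k(n)+w_k(n_0)|\le\delta\qquad(i\in\I_k,\ k\le m).
\]
Then $(y,w)$ is a $6\delta$-solution, for any increasing assignment of times to $n_0,\dots,n_1$.
\end{lemma}

\begin{proof}
We may take $w(n_0)=0$. For each $n$, there is a $y'\in K$ with $|x_n(i)+\hat v(s_i)-q_{y'}(i)|\le\delta$ for all $i$. Hence $\|y(n)-y'\|\le\delta$, which gives (a). Also, $x_n$ is within $\delta$ of $y'_k$ on $\I_k$, and is at most $G_k(y')+\delta$ on the noncritical pairs at $\S_k$. If $y_k(n)>G_k(y(n))+4\delta$, it follows that $Vx_n=V^*x_n$ on $\S_k$. Since $V\ge V^*$ always,
\begin{equation}\label{eq-dom}
x_{n+1}\ge F_n(x_n)\ \text{ on }\I_k,\quad\text{with equality if }y_k(n)>G_k(y(n))+4\delta.
\end{equation}
On $\I_k$, the vector $x_n-u_n$ is within $3\delta$ of the scalar $y_k(n)-w_k(n)$. By \eqref{eq-dom} and topicality, the lower bound persists at every later index $n'$. Evaluating it at $i_k$ gives (b).

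If $y_k-G_k(y)>6\delta$ at $n+1,\dots,n'$, then $y_k-G_k(y)>4\delta$ at $n,\dots,n'-1$. Equality then holds in \eqref{eq-dom} at those indices, so the upper bound persists as well. This gives (c).
\end{proof}

\subsection{Confining the Iterates near the Solution Set}

\begin{lemma}\label{lem-H}
The following hold on each class.
\begin{itemize}
\item[\rm(i)] The flow of $\dot u=H(u)$ never increases the span, and halves it within some fixed time.
\item[\rm(ii)] Let $u$ solve $u(t)=u(0)+\int_0^tH(u)+g(t)$. Let $u'$ solve the same equation with forcing $g+g_1+g_2$, where all forcings vanish at $0$. Then, on $[0,L]$,
\[
\|u-u'\|\le\|u(0)-u'(0)\|+C(1+L)\sup\|g_1\|+\mathrm{TV}(g_2),
\]
where $\mathrm{TV}$ denotes total variation. The same holds for Euler schemes with steps at most $\min_it_i$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0<a\le\min_it_i$, the map $u\mapsto u+aH(u)$ is topical, and hence so is the flow. Comparing $u$ with $u'-g_1$ proves (ii).

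If a map $\mathcal T$ is nonexpansive in the maximum norm and has a fixed point, then every solution of $\dot u=\mathcal Tu-u$ converges to a fixed point \cite[Thm.~3.1]{BoS97}. So each trajectory of $H$ converges to a zero $u$ of $H$. For such a zero, $V^*u$ is superharmonic for the irreducible chain on $\S_k$. Thus $V^*u$ is constant, and so is $u$. By Dini's theorem, the span tends to zero uniformly over bounded initial points. Positive homogeneity now gives (i).
\end{proof}

\begin{lemma}\label{lem-loc}\hfill
\begin{itemize}
\item[\rm(i)] If $\sum_n\alpha_n^p<\infty$ for some $p$, then $d(Q_n)$, $\theta_n$, and $Q_{n+1}-Q_n$ tend to zero a.s.
\item[\rm(ii)] Consider a sequence of runs with indices $n_0\le n_1$ such that $\sum_{n=n_0}^{n_1}\alpha_n^p\to0$ for some fixed $p$. If $d(Q_{n_0})+\|\theta_{n_0}\|\to0$ in probability, then
\[
\max_{n_0\le n\le n_1}\Big(d(Q_n)+\|\theta_n\|+\|Q_{n+1}-Q_n\|+\max_k\spn(u_n|_{\I_k})\Big)\to0\quad\text{in probability}.
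\]
\item[\rm(iii)] The solution of \eqref{eq-ode} converges to a point $(q_{\rm ode},\bar t)$ with $q_{\rm ode}\in\Q_f$. For a sequence of runs with $\alpha_0\to0$, there are indices $n_0\to\infty$ such that $\sum_{n<n_0}\alpha_n^2\to0$ and $(Q_{n_0},T_{n_0})\to(q_{\rm ode},\bar t)$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
The \emph{length} of a window of indices will mean the sum of its stepsizes. Let $\chi_n$ collect, over all $i$, the products of $\lambda_n(i)$ with
\[
1,\quad\tau^i_{n+1},\quad R^i_{n+1},\quad|R^i_{n+1}|,\quad\ind\{S^i_{n+1}=s\}\ \ (s\in\S).
\]
Let $\bar\chi$ collect the means of the displayed variables. The increments in \eqref{eq-Q}--\eqref{eq-T} are linear in $\alpha_n\chi_n$, and replacing $\chi_n$ by $\bar\chi$ gives the Euler scheme for \eqref{eq-ode}. Let $\kappa$ be $\alpha_{n_0}$ plus the supremum of $\|\sum\alpha_n(\chi_n-\bar\chi)\|$ over windows in $[n_0,n_1]$ of length at most $1$.

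\emph{Step 1: if $\sum_{n=n_0}^{n_1}\alpha_n^p\to0$, then $\kappa\to0$ in probability.} Here $n_1=\infty$ is allowed, and we may take $p\ge2$. Define $\chi^\circ_n$ with $\lo_n$ in place of $\lambda_n$. By \eqref{eq-poi}, the window sums of $\alpha_n(\chi^\circ_n-\bar\chi)$ are increments of a martingale, up to $C\alpha_{n_0}$.

Split the indices into blocks of length between $1$ and $2$, the last possibly shorter. By the Burkholder and Jensen inequalities, the $2p$th moment of the martingale's oscillation on a block is at most $C(\sum\alpha_n^2)^p\le C\sum\alpha_n^{p+1}$, with both sums over the block. A union bound proves the claim for $\chi^\circ$.

The nonnegative coordinates of $\chi^\circ_n$ dominate its norm. So, with probability tending to one, $\sum\alpha_n\|\chi^\circ_n\|\le C$ on all unit windows. Now $\|\chi_n-\chi^\circ_n\|\le\varepsilon_n\|\chi^\circ_n\|$ and $\varepsilon_n\to0$ a.s. Any fixed number of initial indices is negligible because $\alpha_{n_0}\to0$. This proves the claim for $\chi$.

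\emph{Step 2: pathwise tracking.} Suppose $\kappa\le1/2$, and take a window of length at most $L+1$ starting at $n$. On it, $\sum\alpha_j\|\chi_j\|\le C_L$. Gronwall's inequality bounds the iterates and their total variation linearly in their initial size. Summation by parts then lets us replace $\chi_j$ by $\bar\chi$. A second use of Gronwall's inequality gives the following bounds on the window, for ODE solutions started from the values at $n$:
\begin{itemize}
\item $T_j$ is within $C_L\kappa(1+\|T_n\|)$ of its counterpart in \eqref{eq-ode}.
\item For $T_n$ in a bounded set, $Q_j$ is within $C_L\kappa(1+\|Q_n\|)$ of its counterpart in \eqref{eq-ode}. Hence it is within $C_L(\kappa+\|\theta_n\|)(1+\|Q_n\|)$ of the solution of $\dot q=h(q)$.
\item For bounded $T_n$, the restriction of $u_j$ to $\I_k$ is within $C_L\big(\kappa+\max_j(\|\theta_j\|+|e_j|)\big)\big(1+\spn(u_n|_{\I_k})\big)$ of the solution of $\dot u=H(u)$. The span appears here because $F_j$ commutes with scalars.
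\end{itemize}

\emph{Step 3: iteration over windows.} For every $\delta>0$, there is an $L$ such that all solutions of $\dot q=h(q)$ satisfy
\begin{equation}\label{eq-attr}
d(q(t))\le\delta(1+\|q(0)\|)\qquad(t\ge L).
\end{equation}
Indeed, stability of the scaled field gives an $L_1$ with $\|q(L_1)\|\le\|q(0)\|/2+C$, as in \cite{BoM00}. So $\|q(t)\|\le C(1+2^{-t/L_1}\|q(0)\|)$. This proves \eqref{eq-attr} for large $\|q(0)\|$, and uniform attraction of compact sets proves it for the rest.

Now use consecutive windows of length between $L$ and $L+1$. When $\kappa$ is small, the first bound in Step 2 shows that $\theta_n$ becomes and stays small. After that, the values $Q,Q'$ at successive endpoints satisfy $d(Q')\le2\delta(C+d(Q))$. So $d$ becomes and stays $O(\delta)$ at the endpoints. Lyapunov stability and Step 2 keep it small between them. In the same way, Lem.~\ref{lem-H}(i) and the third bound keep the span of $u_n$ small on each class. Single increments of $Q_n$ are $O(\kappa)$ while $Q_n$ is bounded. This proves (ii).

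For (i), take $n_1=\infty$. Then $\kappa$ is nonincreasing in $n_0$, so it tends to zero a.s., and the same argument applies.

For (iii), the argument with $\kappa=0$ gives $d(q(t))\to0$ along \eqref{eq-ode}. Hence $\dot q=h(q)+O(e^{-\varsigma t})$. For $q'\in\Q$, look at the largest and smallest coordinates of $q(t)-q'$. This shows that the upper derivative of $\spn(q(t)-q')$ is at most $Ce^{-\varsigma t}$, so this span converges. If $q'$ is a limit point of $q(t)$, the span tends to zero. Distinct points of $\Q_f$ do not differ by a scalar, so $q(t)\to q'$. Finally, Steps 1 and 2 apply to initial windows of any fixed length $L$. Letting $L\to\infty$ slowly along the sequence of runs yields $n_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-diff}}

The theorem follows from Lem.~\ref{lem-loc}(iii) and the next proposition.

\begin{prop}\label{prp-core}
Let Assum.~\ref{cond-diff} hold. Consider a sequence of runs with $\sum_n\alpha_n^2=\infty$ and indices $n_0\to\infty$ such that $\alpha_{n_0}\to0$. Suppose $(Q_{n_0},T_{n_0})\Rightarrow(Z(0),\bar t)$ for a random $Z(0)\in\Q_f$. Put $\rho_n=\sum_{j=n_0}^{n-1}\alpha_j^2$. Then the process equal to $Q_n$ on $[\rho_n,\rho_{n+1})$ converges in law to $Z$ on $[0,\infty)$.
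\end{prop}

\begin{proof}
Fix $\bar\rho$, and consider the indices $n\ge n_0$ with $\rho_n\le\bar\rho$. Over them, $\sum\alpha_n^3\to0$. By Lem.~\ref{lem-loc}(ii) and \eqref{eq-eps}, there is a deterministic $\delta\to0$ such that, with probability tending to one, the quantities
\[
\alpha_n,\quad\varepsilon_n,\quad d(Q_n),\quad|e_n|,\quad\|\theta_n\|,\quad\max_k\spn(u_n|_{\I_k})
\]
are at most $\delta$ at all these indices, and so is $\|Q_{n+1}-Q_n\|$. We stop all sums at the first index where a displayed quantity exceeds $\delta$.

Write $a_n\simeq a'_n$ if the stopped partial sums of $a_n-a'_n$ tend to zero uniformly in probability. Let $O(\delta)$ denote $\delta$ times a variable with bounded conditional moments given $\F_n$. Three kinds of terms are $\simeq0$:
\begin{itemize}
\item $\alpha_n^2O(\delta)$, since $\sum\alpha_n^2$ is bounded;
\item $\alpha_n$ times a martingale difference of size $O(\delta)$, by Doob's inequality;
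\item $\alpha_n\varepsilon_nO(\delta)$, by \eqref{eq-eps} and Assum.~\ref{cond-step}.
\end{itemize}

Since the stepsizes are monotone, \eqref{eq-poi} gives two averaging rules. First, if $g_n$ is adapted and $|g_n|\le C\delta$ before stopping, then
\begin{equation}\label{eq-R1}
\alpha_n(\lo_n(j)-1)g_n\simeq\alpha_n\phi_j(Y_{n+1})(g_{n+1}-g_n).
\end{equation}
Second, let $g$ be continuous near $\Q_f$, and let $\Psi_n=\Psi(Y_n,\D_{n+1},Y_{n+1})$ be square integrable with stationary mean $\bar\Psi$. Then
\begin{equation}\label{eq-R2}
\alpha_n^2g(Q_n)\Psi_n\simeq\alpha_n^2g(Q_n)\bar\Psi.
\end{equation}
To see this, replace $\Psi_n$ by $\E[\Psi_n\mid\F_n]$, apply \eqref{eq-poi} with $a_n=\alpha_n^2$, and use the uniform continuity of $g$.

\emph{Step 1: expanding the free process.} Fix a class $k$ and restrict $u_n$ and $\theta_n$ to $\I_k$. Put $\zeta_n=(u_n-\mu u_n,\theta_n)$. There is no tie, so the conditional mean of the large bracket in \eqref{eq-F} is
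\[
\frac{r^*+Au_n}{1+\theta_n/\bar t}-r^*=Au_n-\frac{r^*\theta_n}{\bar t}+\gamma(\zeta_n)+O(\|\zeta_n\|^3),\qquad\gamma(\zeta):=\frac{r^*\theta^2}{\bar t^{\,2}}-\frac{(Au)\theta}{\bar t}.
\]
The centered part of that bracket is $\xi_{n+1}/\bar t+O(\delta)$. Up to negligible terms of the three kinds above, we obtain
\begin{align}
u_{n+1}-u_n&\simeq\alpha_n\lo_n\Big(\frac{\xi_{n+1}}{\bar t}+Au_n-\frac{r^*\theta_n}{\bar t}+\gamma(\zeta_n)\Big)-\alpha_n(\lo_n-1)e_n+\mathcal E_n,\label{eq-du}\\
\theta_{n+1}-\theta_n&\simeq\varsigma\alpha_n\lo_n(\tau_{n+1}-\bar t-\theta_n).\label{eq-dth}
\end{align}
Here and below, $\mathcal E_n$ denotes a term bounded by $C\delta\alpha_n\|\zeta_n\|^2$.

\emph{Step 2: averaging quadratic terms.} On the space $\{(u,\theta):\mu u=0\}$, define
\[
J(u,\theta)=\big(Au-r^*\theta/\bar t+r^*\mu(\theta/\bar t),\ -\varsigma\theta\big).
\]
All eigenvalues of $J$ have negative real part, because $A$ is irreducible. We have $\zeta_{n+1}-\zeta_n=\alpha_n(\Xi_n+O(\delta))$, where $\Xi_n$ is $\big(\lo_n\xi_{n+1}/\bar t,\ \varsigma\lo_n(\tau_{n+1}-\bar t)\big)$ with the $\mu$-mean removed from its first component.

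For a quadratic form $g$, let $W(\zeta)=\int_0^\infty g(e^{tJ}\zeta)\,dt$, so that $\nabla W(\zeta)\cdot J\zeta=-g(\zeta)$. Let $\bar g$ be the stationary mean of $W(\Xi_n)$. Since a telescoping sum is negligible,
\[
0\simeq W(\zeta_{n+1})-W(\zeta_n)=\nabla W(\zeta_n)\cdot(\zeta_{n+1}-\zeta_n)+W(\zeta_{n+1}-\zeta_n).
\]
The last term is $\simeq\alpha_n^2\bar g$ by \eqref{eq-R2}. In the other term, insert \eqref{eq-du}--\eqref{eq-dth}. The noise contributes a negligible martingale, since $\nabla W(\zeta_n)=O(\delta)$. Each factor $\lo_n(j)-1$ multiplies a quadratic form in $(\zeta_n,e_n)$, apart from terms of type $\mathcal E_n$. The increments of such a form are $\alpha_nO(\delta)$, so these products are negligible by \eqref{eq-R1}. Therefore $\alpha_ng(\zeta_n)\simeq\alpha_n^2\bar g+\mathcal E_n$.

Take $g$ to be the squared Euclidean norm and absorb $\mathcal E_n$ into the left side. This shows that $\sum\alpha_n\|\zeta_n\|^2$ is bounded in probability. Hence $\mathcal E_n\simeq0$, and for every quadratic form $g$,
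\begin{equation}\label{eq-quad}
\alpha_n\lo_n(j)g(\zeta_n)\simeq\alpha_ng(\zeta_n)\simeq\alpha_n^2\bar g.
\end{equation}

The number $\bar g$ is the mean of $g$ under the centered Gaussian law whose covariance $\Sigma$ solves $J\Sigma+\Sigma J^\top+\Cov\Xi=0$. The $\theta\theta$-block and the $u\theta$-block of this equation give
\[
\overline{\theta(j)^2}=\frac{\varsigma\Var\tau^j}{2p_j},\qquad
\overline{(Au)(j)\,\theta(j)}=[A(\varsigma I-A)^{-1}]_{jj}\,\frac{\varsigma}{p_jt_j}\Big(\Cov(\xi(j),\tau^j)-\frac{r^*}2\Var\tau^j\Big).
\]
Since $[A(\varsigma I-A)^{-1}]_{jj}=\omega_j-1$, we find $\sum_j\mu_j\bar\gamma_j=b^0_k$.

\emph{Step 3: the level of the class.} Put $\Lambda_n=\mu u_n-(r^*/\varsigma)\,\mu(\theta_n/\bar t)$. Then $u_n(i)=\Lambda_n+O(\delta)$ on $\I_k$. In the increment of $\Lambda_n$, the terms linear in $\theta_n$ cancel. Using $\mu A=0$ and \eqref{eq-quad}, we get
\begin{equation}\label{eq-level}
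\Lambda_{n+1}-\Lambda_n\simeq\alpha_n\sum_j\frac{\mu_j}{t_j}\lo_n(j)\psi_{n+1}(j)+\alpha_n^2b^0_k+\alpha_n\sum_j\mu_j(\lo_n(j)-1)\big((Au_n)(j)-e_n\big).
\end{equation}

Under independent sampling, $Y_n$ is independent of the variables that determine $u_n$, $e_n$, and the stopping rule. The last term is then a negligible martingale difference.

Otherwise, apply \eqref{eq-R1} to the last term. We have $Q_{n+1}-Q_n=\alpha_n\big(\lo_n\xi^{Q_n}_{n+1}/\bar t+O(\delta)\big)$, and the same expansion holds for $u_{n+1}-u_n$ on $\I_k$. Also,
\[
e_{n+1}-e_n=\big(\nabla f(Q_n)+o(1)\big)\cdot(Q_{n+1}-Q_n),
\]
uniformly on the event that all increments of $Q_n$ are at most $\delta$. By \eqref{eq-R2} and \eqref{eq-b}, the last term is $\simeq\alpha_n^2(b_k(Q_n)-b^0_k)$.

Let $M_n\in\R^m$ collect, over all classes, the partial sums of the first term in \eqref{eq-level}. It is a martingale. Its coordinates are orthogonal, because different pairs have independent data. By \eqref{eq-R2} and \eqref{eq-sig}, its predictable covariance is $\sigma^2\rho_n+o(1)$, uniformly in probability. The Lindeberg condition holds since $\sum\alpha_n^4\to0$. By the martingale functional central limit theorem \cite[Thm.~7.1.4]{EtK86}, $M\Rightarrow\sigma B$ on the clock $\rho_n$.

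\emph{Step 4: reflection.} Let $q$ be a point of $\Q_f$ nearest to $Q_{n_0}$. Let $w$ interpolate the values
\[
w(\rho_n)=y(q)+M_n+\sum_{j=n_0}^{n-1}\alpha_j^2b(Q_j)
\]
linearly. These paths are tight in $C([0,\bar\rho];\R^m)$. By Step 3, the hypotheses of Lem.~\ref{lem-red} hold with probability tending to one, for some tolerance tending to zero. Proposition~\ref{prp-sk}(iii) and \eqref{eq-inv} give
\[
\max_n\big\|Q_n-\Phi(\Gamma(w)(\rho_n))\big\|\to0\quad\text{in probability}.
\]
Since $\Gamma$, $\Phi$, and $b$ are continuous, every weak limit of $(w,\sigma^{-1}M)$ satisfies \eqref{eq-Z}. The fourth moments of $M$ are bounded, so its martingale property passes to the limit relative to the filtration of the limiting pair. Thus $B$ is a Brownian motion for that filtration, and the limit is a weak solution. Uniqueness in law completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-long}}

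\emph{Ergodicity of $Z$.} First let $b=0$, and work modulo scalars. A straight segment between two points of $K$ is its own image under $\Gamma$, and these segments form a compact family. Fix $t>0$ and an open set $O$ meeting $\Q_f$. The continuity of $\Gamma$ and the Cameron--Martin formula give
\begin{equation}\label{eq-supp}
\inf_{q\in\Q_f}\Pr\nolimits_q(Z(t)\in O)>0.
\end{equation}
The origin is interior to $K$, and $\Gamma(w)$ moves as a nondegenerate Brownian motion until it meets the boundary. The density of this killed motion at a fixed positive time is bounded below near the origin. Together with \eqref{eq-supp}, this gives $\Pr_q(Z(1)\in\cdot)\ge c\,\pi_0(\cdot)$ for all $q$, with some $c>0$ and some probability $\pi_0$.

For general $b$, Girsanov's theorem and the Cauchy--Schwarz inequality give $\Pr^b_q(E)\ge C_t^{-1}\Pr^0_q(E)^2$ for every event $E$ determined by time $t$. So \eqref{eq-supp} persists. Moreover, for each Borel set, either it or its complement has $\pi_0$-measure at least $1/2$. That set has probability at least some fixed $c'>0$ at time $1$ from every $q$. Hence the time-one kernel contracts total variation by the factor $1-c'$. It follows that $\pi_*$ exists and is unique, and that the law of $Z(t)$ tends to $\pi_*$ uniformly in the initial law. The support claims follow from \eqref{eq-supp}.

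\smallskip
\emph{Part (i).} We can \emph{freeze} a run at $n_1$ by replacing all later stepsizes with $\alpha_{n_1}$. This leaves the iterates up to $n_1$ unchanged and makes $\sum_n\alpha_n^2$ infinite. Assumption~\ref{cond-step} still holds, with constant $C_\alpha+1$.

Suppose $\{Q_n\}$ is not a.s.\ Cauchy. Then there are $\epsilon>0$ and indices $n_1>n_0\to\infty$ with
\[
\Pr\Big(\max_{n_0\le n\le n_1}\|Q_n-Q_{n_0}\|>\epsilon\Big)>\epsilon.
\]
By Lem.~\ref{lem-loc}(i), Prop.~\ref{prp-core} applies along a subsequence to the runs frozen at $n_1$. Since $\sum_{n=n_0}^{n_1}\alpha_n^2\to0$, this contradicts the continuity of $Z$ at time $0$. So $Q_\infty$ exists.

For a sequence of runs as in the statement, choose $n_1$ so large that $\sum_{n\ge n_1}\alpha_n^2\to0$ and $Q_{n_1}-Q_\infty\to0$ in probability. Theorem~\ref{thm-diff}, applied to the runs frozen at $n_1$, gives $Q_\infty\Rightarrow Z(t)$.

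\smallskip
\emph{Part (ii).} Fix $t$. For large $n$, choose $n_0$ with $\sum_{j=n_0}^{n-1}\alpha_j^2\to t$. By Lem.~\ref{lem-loc}(i) and Prop.~\ref{prp-core}, every weak limit of $Q_n$ is the law of $Z(t)$ for some initial law. Letting $t\to\infty$ gives $Q_n\Rightarrow\pi_*$.

Next, let $O$ be an open set meeting $\Q_f$, and let $c$ be the infimum in \eqref{eq-supp} for $t=1$. For every integer $l$, Prop.~\ref{prp-core} gives
\[
\liminf_{n_0\to\infty}\Pr(Q_n\in O\text{ for some }n\ge n_0)\ge1-(1-c)^l.
\]
These events decrease with $n_0$, so $O$ is a.s.\ visited infinitely often. Taking $O$ from a countable base shows that every point of $\Q_f$ is a limit point. By Lem.~\ref{lem-loc}(i), there are no others.

\smallskip
\emph{Part (iii).} Fix $t$ and put $n_0=n-\lceil t/\alpha^2\rceil$. Apply Lem.~\ref{lem-loc}(iii), and then Lem.~\ref{lem-loc}(ii) with exponent $p+1$. This gives $d(Q_{n_0})+\|\theta_{n_0}\|\to0$ in probability. The first argument of part (ii) now applies.\qed

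\subsection{Proof of Theorem~\ref{thm-sel}}\label{sec-45}

\begin{proof}[Proof of Lem.~\ref{lem-c}]
The process $\Theta$ has bounded moments. Apply both parts of Lem.~\ref{lem-H} over successive halving times $L$. This gives $\E\spn(U_{t+L})\le\frac12\E\spn(U_t)+C$, so $\sup_t\E\spn(U_t)<\infty$.

Let $(\tilde U,\tilde\Theta)$ solve \eqref{eq-U} from zero, driven by the noise after time $t$. Then $\Theta_{t+t'}-\tilde\Theta_{t'}=e^{-\varsigma t'}\Theta_t$. By Lem.~\ref{lem-H}(ii),
\[
\|U_{t+t'}-U_t(i_k)-\tilde U_{t'}\|\le\spn(U_t)+C\|\Theta_t\|.
\]
So the continuous function $a(t)=\E U_t(i_k)$ satisfies $|a(t+t')-a(t)-a(t')|\le C$. Fekete's lemma, applied to $a+C$ and $C-a$, gives a $c_k$ with $|a(t)-c_kt|\le C$. The bounds in the lemma follow.

The balance equations for $\mu^*$ give $\sum_i\mu^*(i)t_iH(u)(i)=\sum_i\mu^*(i)(V^*u(s_i)-u(i))$, with sums over $\I_k$. Since $\E\Theta_t=0$,
\[
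c_k\sum_i\mu^*(i)t_i=\lim_{L\to\infty}\frac1L\int_0^L\sum_i\mu^*(i)\,\E\big[V^*U_t(s_i)-U_t(i)\big]\,dt.
\]
The integrand is nonnegative, and it vanishes if there is no tie. If $i$ and $i'$ share a state, it is at least a positive multiple of $\E|X_t|$, where $X_t=U_t(i)-U_t(i')$. The drift of $X$ is bounded in $L^1$, and its Brownian part is nonzero when $\Var\xi(i)>0$. Hence $\E|X_t|+\E|X_{t+\epsilon}|\ge c\sqrt\epsilon-C\epsilon$ for some $c>0$, uniformly in $t$. Fixing a small $\epsilon$ shows that $c_k>0$.
\end{proof}

Now let the stepsizes be those of Thm.~\ref{thm-sel}. For the rest of the proof, put $\rho_n=\sum_{j<n}\alpha_j^{3/2}$, which tends to infinity. Let $N_l$ be the first $n$ with $\rho_n\ge l$.

\begin{prop}\label{prp-fluid}
Fix $\bar\rho$, and let $u_n$ be the free process started at $N_l$. Then, a.s.\ as $l\to\infty$,
\[
\max\big\{|u_n(i)-c_k(\rho_n-\rho_{N_l})|:\ 0\le\rho_n-\rho_{N_l}\le\bar\rho,\ i\in\I_k,\ k\le m\big\}\to0.
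\]
\end{prop}

\begin{proof}
Since $\beta<1$, the ratio of any two stepsizes in a window of bounded length tends to $1$.

\emph{Step 1: $\theta_n=O(\alpha_n^{0.45})$ a.s.} Use blocks of length between $1$ and $2$. Eventually, $\lambda_n(i)\le2/p_i$ and $\varsigma\alpha_n\lambda_n(i)\le1$. Eventually also $\sum\alpha_n\lambda_n(i)\ge1/2$ on each block, by Step 1 of Lem.~\ref{lem-loc}. By Burkholder's inequality with a high moment and the Borel--Cantelli lemma, the partial sums of $\alpha_n(\lambda_n(i)\wedge\frac2{p_i})(\tau^i_{n+1}-t_i)$ over a block are $O(\alpha_n^{0.45})$ a.s.

Now sum by parts in \eqref{eq-T}. Within a block, $|\theta_n(i)|$ exceeds its initial value by at most $O(\alpha_n^{0.45})$. At the end of the block, that initial value is multiplied by at most $e^{-\varsigma/2}$. The claim follows.

\emph{Step 2: linearization on a block.} Fix $L$ with $e^{-\varsigma L}\le1/2$, and fix $\delta\in(0,1)$. Stop at the first $n\ge N_l$ at which one of
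\[
\|\theta_n\|\le\alpha_n^{2/5},\qquad|e_n|\le\delta,\qquad d(Q_n)\le1,\qquad\varepsilon_n\le\delta\sqrt{\alpha_n}
\]
fails. By Step 1, Lem.~\ref{lem-loc}(i), and \eqref{eq-eps}, a.s.\ no stopping occurs for large $l$.

Split the indices from $N_l$ onward into minimal blocks of length at least $L$. Fix a block, and call its first stepsize $\alpha$. Let $u'_n$ be the free process restarted from zero at the start of the block. Let $(\hat u_n,\hat\theta_n)$ start from zero there and satisfy
\begin{equation}\label{eq-hat}
\hat u_{n+1}-\hat u_n=\alpha_n\Big(H(\hat u_n)-\frac{r^*\hat\theta_n}{\bar t}+\frac{\lo_n\xi_{n+1}}{\bar t}\Big),\qquad
\hat\theta_{n+1}-\hat\theta_n=\varsigma\alpha_n\big(\lo_n(\tau_{n+1}-\bar t)-\hat\theta_n\big).
\end{equation}

In this step, $O(\cdot)$ bounds the conditional $L^p$ norm, given the past at the start of the block. It applies to stopped quantities, and for partial sums it bounds their maximum. The constants depend on $L$ and $p$, but not on $\delta$.

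Since $f$ is Lipschitz, $e_{n+1}-e_n=O(\alpha)$. By \eqref{eq-poi}, the partial sums of $\alpha_n(\lambda_n-1)e_n$ are therefore $O(\delta\sqrt\alpha+\alpha)$. The Burkholder and Gronwall inequalities, applied to \eqref{eq-F}, then give $\max_n\|u'_n\|=O(\alpha^{2/5})$.

Expand the quotient in \eqref{eq-F}. We find that $(u'_n,\theta_n)$ satisfies \eqref{eq-hat} with the following extra increments:
\begin{itemize}
\item terms caused by $\lambda_n-\lo_n$, whose partial sums are $O(\delta\sqrt\alpha)$;
\item terms bounded by $C\alpha_n\|\theta_n\|(\|\theta_n\|+\|u'_n\|)$, whose partial sums are $O(\alpha^{4/5})$;
\item martingale differences of size $\alpha_nO(\alpha^{2/5})$, whose partial sums are $O(\alpha^{9/10})$;
\item terms $\alpha_n(\lo_n-1)g_n$, where $g_n$ is $H(u'_n)-r^*\theta_n/\bar t-e_n$ or $-\varsigma\theta_n$.
\end{itemize}
In the last case, $g_n=O(\delta+\alpha^{2/5})$ and $g_{n+1}-g_n=O(\alpha)$. By \eqref{eq-poi}, those partial sums are $O(\delta\sqrt\alpha+\alpha^{9/10})$. So the largest stopped partial sum $\mathcal R$ of the extra increments is $O(\delta\sqrt\alpha+\alpha^{4/5})$.

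Suppose no stopping occurs in the block. Then $\|\theta_n-\hat\theta_n\|\le\|\theta_{\rm start}\|\prod_j(1-\varsigma\alpha_j)+2\mathcal R$, with the product over the earlier indices of the block. Together with Lem.~\ref{lem-H}(ii), this yields
\begin{equation}\label{eq-block}
\|u'_{\rm end}-\hat u_{\rm end}\|\le C_1\|\theta_{\rm start}\|+C_L\mathcal R,\qquad
\|\theta_{\rm end}\|\le\tfrac12\|\theta_{\rm start}\|+\|\hat\theta_{\rm end}\|+2\mathcal R.
\end{equation}
Here all vectors are restricted to $\I_k$, and $C_1$ does not depend on $L$.

\emph{Step 3: summing over blocks.} The map $H$ is positively homogeneous and Lipschitz. So the martingale functional central limit theorem gives $(\hat u_{\rm end},\hat\theta_{\rm end})/\sqrt\alpha\Rightarrow(U_L,\Theta_L)$, with bounded moments. This holds conditionally on the past and uniformly, because the past enters only through the initial value of the finite chain $Y_n$. Define
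\[
\mathcal Z=\max_{i\in\I_k}\hat u_{\rm end}(i)+2C_1\|\hat\theta_{\rm end}\|+(C_L+4C_1)\mathcal R.
\]
Choose $\delta$ small depending on $L$. By Lem.~\ref{lem-c}, for large $l$ the conditional mean of $\mathcal Z$ is at most $\sqrt\alpha\,(c_kL+C_2)$, with $C_2$ independent of $L$. Also, $\mathcal Z=O(\sqrt\alpha)$.

By topicality, $\max_{\I_k}u_n$ grows over a block by at most $\max_{\I_k}u'_{\rm end}$. Sum both inequalities in \eqref{eq-block} over blocks. In the absence of stopping, at the end of each block,
\[
\max_{i\in\I_k}u_n(i)\le2C_1\|\theta_{N_l}\|+\sum\mathcal Z,
\]
where the sum runs over the completed blocks.

Each block advances $\rho_n$ by $L\sqrt\alpha\,(1+o(1))$. Up to the horizon $\bar\rho$, the conditional means therefore sum to at most $c_k(\rho_n-\rho_{N_l})+C_2\bar\rho/L+o(1)$. By Burkholder's inequality, the maximum of the centered sum has $L^p$ norm at most $C\alpha_{N_l}^{1/4}$. The maximum of $\|u'_n\|$ over all these blocks, which controls the indices inside blocks, has $p$th moment at most $C\alpha_{N_l}^{2p/5-1/2}$. Since $\alpha_{N_l}\le Cl^{-\beta}$, both maxima tend to zero a.s., by the Borel--Cantelli lemma with $p$ large.

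Thus the upper deviation in the proposition has limit superior at most $C_2\bar\rho/L$ a.s. The same argument with minima bounds the lower deviation. Letting $L\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm-sel}]
If $\M$ contains every class, then $\Q_f^\M=\Q_f$, and Lem.~\ref{lem-loc}(i) suffices. Otherwise, put $c_*=\max_kc_k$, $g=\min_{k\notin\M}(c_*-c_k)>0$, and $t_0=2D/g$.

Fix $y^0\in K$, and put $w_k(t)=y^0_k+(c_k-c_*)t$. The set $\{y\in K: y_k\ge y^0_k\text{ for }k\in\M\}$ is closed, bounded below, and stable under minima. So it has a least element $y^*$. We have $0\le y^0-y^*\le2D$, with $y^*_k=y^0_k$ for $k\in\M$. By Lem.~\ref{lem-geom}, $\Phi(y^*)\in\Q_f^\M$.

The coordinates of $\Gamma(w)$ in $\M$ are nondecreasing, so $\Gamma(w)\ge y^*$. On the other hand, the path
\[
z(t)=y^*+(1-t/t_0)^+(y^0-y^*)
\]
lies in the convex set $K$, and $z-w$ is nondecreasing by the choice of $t_0$. By Prop.~\ref{prp-sk}(ii), $\Gamma(w)\le z$. Hence $\Gamma(w)(t)=y^*$ for all $t\ge t_0$.

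Now let $y^0=y(q)$, where $q\in\Q_f$ is nearest to $Q_{N_l}$. Adding the scalar $c_*t$ to $w$ does not change $\Phi(\Gamma(w))$. By Prop.~\ref{prp-fluid} and Lem.~\ref{lem-loc}(i), a.s.\ the hypotheses of Lem.~\ref{lem-red} hold for $w+c_*t$, with $n_0=N_l$ and a tolerance tending to zero. Proposition~\ref{prp-sk}(iii) and \eqref{eq-inv} then give, a.s.,
\[
\max\big\{\|Q_n-\Phi(y^*)\|:\ t_0\le\rho_n-\rho_{N_l}\le t_0+2\big\}\to0\qquad(l\to\infty).
\]
These ranges cover all large $n$, which proves the first assertion.

Finally, let $\M=\{k\}$ and $q,q'\in\Q_f^\M$. By Lem.~\ref{lem-geom}, $q=q'+c$ on $\I_k$ for some scalar $c$. The minimality of both points gives $q=q'+c$ everywhere. Since $f(q)=f(q')$, we have $c=0$.
\end{proof}

\section{Discussion}\label{sec-5}

We have shown that one reflection map governs the motion of RVI Q-learning within its solution set. Without ties, the map is driven by a diffusion, and the solution that the algorithm learns is random with an identifiable asymptotic law. With ties, it is driven by maximization bias, which can remove all dependence on the initial condition and on the sample path. In both cases the outcome depends on features that do not appear in the AOE: noise variances, sampling frequencies, the estimation of holding times, and redundant actions.

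Some cases remain open. When several classes share the same positive maximal rate $c_k$, Thm.~\ref{thm-sel} locates the iterates in $\Q_f^\M$ but does not describe their motion there. That would require the next-order term in the growth of a class with ties. We have also assumed more moments than \cite{YWS}, a fixed lower bound $\eta$, and a sampling rule that does not depend on $Q_n$. Lemma~\ref{lem-red} is pathwise and does not use the moment or sampling assumptions. Extending the results to adaptive behavior policies therefore amounts to extending Lem.~\ref{lem-loc} and the analysis of the free process.

\end{document}
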